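# Weighted Path Recommendations – Where Does Privacy End?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A social network can rank candidates for a user by counting the simple paths that lead to them, with a discount $\gamma$ for each additional edge. Machanavajjhala, Korolova and Das Sarma proved a privacy lower bound for this utility when $\gamma=o(1/D)$, where $D$ bounds the degrees, and asked about $\gamma=\Theta(1/D)$. We answer this question for a single $\epsilon$-differentially private recommendation, in the worst case over $n$-node graphs whose best candidate has utility at least $T$.

The answer changes abruptly at $\gamma=1/(D-1)$. For fixed $D\ge3$ and any fixed larger $\gamma$, randomized response is optimal up to a constant factor, even when $T$ is exponentially large in $n$. For $\gamma\le1/(D-1)$, we determine the value of $T$ at which constant accuracy becomes possible, including its leading constant, assuming $D\to\infty$, $D=n^{o(1)}$ and $\epsilon=o(\ln n)$. We also determine this threshold when the user's own edges need no protection, provided $\epsilon$ is not too small. In that setting, some users with a single friend can be served.

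## 1. INTRODUCTION

A recommendation computed from a social graph tells its recipient something about other people's connections. Machanavajjhala, Korolova and Das Sarma [1] measured how much accuracy must be given up to hide those connections. One of their two main examples is the *weighted paths* utility, in which a path of length $\ell$ from the user to a candidate contributes $\gamma^{\ell-2}$.

For a user of degree $d$ in a graph of maximum degree $D$, they show that a monotonic algorithm of constant accuracy needs $\epsilon\ge(1-o(1))\ln n/d$, provided $\gamma=o(1/D)$ [1, Theorem 3]. In that range, paths longer than two contribute only $o(d)$. Their Appendix C raises the case $\gamma=\Theta(1/D)$, where long paths begin to matter. The argument there loses a constant factor, and its key inequality has a solution only if $\gamma D\le1/9$.

Long paths could plausibly help or hurt. They spread the evidence for a candidate over more edges, but they also allow one edge to carry a great deal of evidence. We show that both effects occur and determine their sizes.

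**Our Contributions.** We ask for accuracy only on graphs that contain a candidate of utility at least $T$. Our lower bounds cover all algorithms, monotonic or not.

- For fixed $D\ge3$ and $\gamma>1/(D-1)$, the best accuracy is $\Theta(\min\{1,e^\epsilon/n\})$ for all $T$ up to $2^{\Omega(n)}$. Thus the linear smoothing algorithm of [1] is optimal up to a constant. (Section 4)
- For $\gamma\le1/(D-1)$ and $D\to\infty$, cliques asymptotically maximize the path weight between two nodes. Hence the sensitivity of the utility is asymptotic to an explicit sum $\chi_D$, which grows from $1$ to about $\sqrt{\pi D/2}$ over this range of $\gamma$. (Section 5.1)
- If also $D=n^{o(1)}$ and $\epsilon=o(\ln n)$, the threshold for constant accuracy is $T^*=\chi_D\min\{d,\ln n/\epsilon\}$. For $d\to\infty$, the bound $\ln n/d$ therefore keeps its leading constant $1$ up to the critical weight, and this constant is best possible. (Sections 5.2 and 6)
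- Suppose further that the user's own edges need no protection and that $\gamma\chi_D\ln n=o(\epsilon)$. Then the factor $\chi_D$ in the threshold becomes $1$, or $\chi_d$ if existing friends may not be recommended. (Sections 5.2 and 6)

## 2. RELATED WORK

Weighted paths were studied as a link predictor by Liben-Nowell and Kleinberg [2]. Private link analysis since [1] includes learning to rank with protected pairs [3], personalized PageRank [4], and Katz centrality in the local model [5]. These works have different objectives. To our knowledge, [1] contains the best previous lower bounds for our problem.

Our lower bounds use the packing method, as in [1, 6]. Our algorithms build on the exponential mechanism [7], extensions from bounded-degree graphs [8, 9], and the shifted inverse mechanism [10]. What is new is the choice of hard graphs and the path estimates that make the two sides meet.

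Several combinatorial ideas also have precedents. Yadin [11] studied the critical weight $1/(D-1)$ for self-avoiding walks on graphs of large girth. The sum $\chi_D$ is the susceptibility of the complete graph, analyzed by Slade [12]. First-passage bounds, as in Jackson and Sokal [13], give path weight $O(1)$ between two nodes at $\gamma=1/D$, whereas we need the true order $D^{-1/2}$ and its constant. We obtain these from a birthday bound for Markov chains. For bounds of this kind see Kim et al. [14] and Dozier [15]. We prove the version we need, but use it only as a tool and claim no priority for it.

## 3. MODEL

### 3.1 Weighted Paths Utility

Graphs are simple and undirected, on a fixed set of $n$ nodes with a target node $r$. Paths do not repeat nodes. (Section 7 discusses walks.) Let $W_G(x,y)$ be the sum of $\gamma^{\text{length}}$ over all paths from $x$ to $y$, with $W_G(x,x)=1$. The utility of $y\ne r$ is
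$$u_y(G)=\sum_{\ell\ge2}\gamma^{\ell-2}\cdot\#\{\text{paths of length }\ell\text{ from }r\text{ to }y\}.$$
Throughout, $D\ge3$, $1\le d\le D-1$, and
$$\sigma=\gamma(D-1),\qquad \tau=\frac{\ln n}{\epsilon},\qquad \chi_m=\sum_{k=0}^{m-1}\gamma^k(m-1)(m-2)\cdots(m-k).$$
Thus $\chi_m$ is the total weight of the paths that start at a given node of an $m$-clique.

### 3.2 Privacy definition

DEFINITION 1. *An algorithm $R$ is $\epsilon$-private if $\Pr[R(G)=y]\le e^\epsilon\Pr[R(G')=y]$ for all $y$ and all graphs $G,G'$ that differ in one protected edge.*

We consider three settings, all drawn from [1]. The last is used in its experiments.

| Setting | Protected edges | Candidates |
|---|---|---|
| **F** (full) | all | all nodes except $r$ |
| **R** (relaxed) | those not incident to $r$ | all nodes except $r$ |
| **N** (new links) | those not incident to $r$ | all nodes except $r$ and its neighbors |

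### 3.3 Problem Statement

Let $u_{\max}$ be the largest utility of a candidate. Without some promise on $u_{\max}$, a graph consisting of one path of length two already defeats every private algorithm. We therefore ask how large the promise has to be.

DEFINITION 2. *For $T>0$, let $\mathcal G(T)$ consist of the graphs with maximum degree at most $D$, $\deg r=d$ and $u_{\max}\ge T$. Define*
$$\mathrm{acc}(T)=\sup_{\epsilon\text{-private }R}\ \min_{G\in\mathcal G(T)}\frac{\mathbb E[u_{R(G)}(G)]}{u_{\max}(G)},$$
*with the value $1$ if $\mathcal G(T)$ is empty.*

Our algorithms are private on all graphs. Our lower bounds use privacy only between graphs of maximum degree at most $D$.

## 4. LOWER BOUND ABOVE THE CRITICAL WEIGHT

All of our lower bounds disconnect the good candidates from $r$ and hide them among identical decoys. Proofs for this section are in Appendix A.

LEMMA 1. *Let $F$ be a set of $t$ protected edges of $G$. Let $\Pi$ be the group of permutations that fix $r$ and each of its neighbors in $G-F$. Let $Y_1,\dots,Y_m$ be disjoint node sets, each the image of $Y_1$ under an automorphism of $G-F$ that lies in $\Pi$. If $R$ is $\epsilon$-private and $\pi\in\Pi$ is uniform, then*
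$$\Pr[R(\pi G)\in\pi Y_1]\le e^{\epsilon t}/m.$$

Above the critical weight we can take $t=1$, because some subgraph doubles the weight that passes through it.

LEMMA 2. *If $\sigma>1$, there is a graph $H$ of maximum degree at most $D$, with distinct nodes $p,q$ of degree at most $D-1$, such that $\gamma W_H(p,q)\ge2$. For fixed $\sigma>1$ and large $D$, the $D$-clique is such a graph.*

THEOREM 1. *Let $\gamma>1/(D-1)$, and let $h=h(D,\gamma)$ be the number of nodes of $H$. In each of the three settings, for $n\ge16\max\{h,D\}$ and $T\le2^{n/(8h)}$,*
$$\frac{e^\epsilon}{e^\epsilon+n}\le\mathrm{acc}(T)\le\frac{208\,h\,e^\epsilon}{n}.$$

Consider, for example, the value $\gamma=0.005$ suggested in [1]. The theorem applies to the untruncated utility as soon as degrees may reach $202$. Constant accuracy then requires $\epsilon\ge\ln n-O(1)$, even if the best candidate has exponentially large utility.

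## 5. LOWER BOUNDS UP TO THE CRITICAL WEIGHT

### 5.1 The Weight Between Two Nodes

Let $\Delta$ be the supremum of $W_G(x,y)/\gamma$ over finite graphs of maximum degree at most $D$ and nodes $x\ne y$. Chaining copies of $H$ shows that $\Delta=\infty$ when $\sigma>1$. For all other weights, cliques are asymptotically extremal.

THEOREM 2. *As $D\to\infty$, uniformly over $0<\gamma\le1/(D-1)$,*
$$\Delta\sim\chi_D\sim\chi_{D-1}\sim\sum_{k\ge0}\sigma^ke^{-k^2/(2D)}.$$
*In particular, $\Delta\sim1/(1-\sigma)$ if $(1-\sigma)^2D\to\infty$, and $\Delta\sim\sqrt{\pi D/2}$ if $\sigma=1$. In all cases $\gamma\Delta\to0$.*

The idea is to observe a path only when it visits a neighbor of $y$. These visits are dominated by a symmetric Markov chain on $D$ states, however large the graph is. A path cannot repeat a state, and the chain repeats one after $O(\sqrt D)$ steps in expectation. The proof is in Appendix B.

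### 5.2 Privacy Bounds

ASSUMPTION 1. *We have $n\to\infty$, $D\to\infty$, $D=n^{o(1)}$, $\tau\to\infty$ and $0<\gamma\le1/(D-1)$. In settings R and N we also have $\tau\gamma\chi_D\to0$.*

When $\sigma$ is bounded away from $1$, the last condition says that $\gamma\ln n=o(\epsilon)$. Define
$$T^*=\kappa\cdot\min\{d,\tau\},\qquad \kappa=\begin{cases}\chi_D&\text{in setting F},\\ 1&\text{in setting R},\\ \chi_d&\text{in setting N}.\end{cases}$$

THEOREM 3. *Under Assumption 1, if $T\le(1-\eta)T^*$ for a fixed $\eta\in(0,1)$, then $\mathrm{acc}(T)\to0$.*

The proof is in Appendix A. The next section shows that none of the three values of $T^*$ can be raised by a constant factor.

## 6. PRIVACY-PRESERVING ALGORITHMS

Proofs for this section are in Appendix C. Neither algorithm needs to know $T$. We make no claim about running time.

DEFINITION 3. ***Exponential mechanism:*** *Let $\hat u_y(G)$ be the maximum of $u_y$ over spanning subgraphs of $G$ of maximum degree at most $D$. Recommend $y$ with probability proportional to $\exp(\epsilon\hat u_y/\Delta)$.*

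THEOREM 4. *In setting F, under Assumption 1, suppose $T\ge(1+\eta)T^*$ for a fixed $\eta>0$. Then $\mathrm{acc}(T)\ge1-T^*/T-o(1)$. If $\gamma\le1/D$, then $\mathrm{acc}(T)\to1$.*

To compare with [1], note that the largest possible value of $u_{\max}$ is $(1+o(1))d\chi_D$. Let $d\to\infty$, and let $T$ be a fixed fraction $\theta<1$ of this value. By Theorems 3 and 4, the critical privacy parameter is $(1+o(1))\ln n/(\theta d)$. The bound $\ln n/d$ thus holds throughout $\gamma\le1/(D-1)$ and is approached as $\theta\to1$.

Under relaxed privacy, at most $d$ protected edges can contribute much to a given candidate. Noise calibrated to sensitivity ignores this limit, so we count deletions instead, following [10]. For $v>0$, let $s_y(v)$ be the least number of protected edges whose deletion makes $u_y<v$. Let $s(v)$ be the maximum of $s_y(v)$ over candidates.

DEFINITION 4. ***Deletion mechanism:*** *Fix $\zeta\in(0,1/4)$ and put $k_0=(1+3\zeta)\tau$. Let $v_j=\zeta(1+\zeta)^j$, and let $J$ be the least index with $v_J>D\Delta$.*

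1. *Choose $j\in\{0,\dots,J-1\}$ with probability proportional to $\exp(\zeta\epsilon q_j/2)$, where $q_j=\min\{s(v_j)-k_0,\ k_0-s(v_{j+1})\}$.*
2. *Recommend candidate $y$ with probability proportional to $\exp((1-\zeta)\epsilon s_y(v_j))$.*

THEOREM 5. *In settings R and N, under Assumption 1, if $T\ge T^*$ then $\mathrm{acc}(T)\ge1-T^*/T-o(1)$.*

As an example, take a user with one friend, so that $T^*=1$. Let $D=\lceil\ln^3n\rceil$, $\sigma=0.9$ and $\epsilon=1/\ln n$. Utilities can be as large as $10-o(1)$, and accuracy $0.8-o(1)$ is achievable on all graphs with $u_{\max}\ge5$. So under relaxed privacy, low degree alone does not prevent accurate recommendations. This does not contradict [1, Theorem 3], which concerns monotonic algorithms and whose proof adds edges at $r$.

## 7. EXTENSIONS AND FUTURE WORK

**Walks.** The Katz score counts walks instead of paths. A walk from $r$ to $y\ne r$ that is not a path has an interior node equal to an earlier node or to $y$. There are at most $\ell^2D^{\ell-2}$ such walks of length $\ell$. If $\gamma D$ is bounded by a constant below $1$, they add $O(1)$ to each utility. If also $d\to\infty$, this is $o(T^*)$, so Theorems 3–5 hold for walks as well.

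**Remaining cases.** We have not determined the relaxed thresholds when $\tau\gamma\chi_D$ does not vanish, or the thresholds when $D=n^{\Omega(1)}$. Theorem 1 uses long paths and does not cover utilities truncated at a fixed length.

# APPENDIX

## A. PROOFS FOR THE LOWER BOUNDS

**Proof of Lemma 1**

Applying Definition 1 $t$ times gives
$$\Pr[R(\pi G)\in\pi Y_1]\le e^{\epsilon t}\Pr[R(\pi(G-F))\in\pi Y_1].$$
Let $\phi_i\in\Pi$ be an automorphism of $G-F$ that takes $Y_1$ to $Y_i$. Since $\pi\phi_i$ is also uniform, the probability on the right equals $\Pr[R(\pi(G-F))\in\pi Y_i]$ for every $i$. These $m$ events are disjoint. □

The class $\mathcal G(T)$ is closed under permutations that fix $r$. In each application below, it therefore suffices to bound the accuracy averaged over $\pi$.

**Proof of Lemma 2**

By Erdős and Sachs [16], for all $D,g\ge3$ there is a $D$-regular graph of girth at least $g$ with at most $D^g$ nodes. Take $g=2k+1$ and $\ell=k^2$, with $k$ large. Fix a first edge, and choose $X_0,\dots,X_\ell$ uniformly among the $(D-1)^{\ell-1}$ non-backtracking walks that start with it.

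If $X_i=X_j$ with $i<j$, then $j-i>2k$. Given $X_0,\dots,X_{j-k}$, the $(D-1)^k$ continuations have distinct endpoints, because of the girth. So the walk repeats a node with probability at most $\ell^2(D-1)^{-k}\le1/2$.

There are at most $D^{2k+2}$ directed edges. Hence at least $(D-1)^{\ell-1}/(2D^{2k+2})$ of the walks are paths with a common last directed edge. Delete their common first and last edges, and put $p=X_1$ and $q=X_{\ell-1}$. What remains of each is a $p$–$q$ path of length $\ell-2$, so
$$\gamma W_H(p,q)\ge\frac{\sigma^{k^2-1}}{2D^{2k+2}}.$$
This exceeds $2$ for large $k$.

In a $D$-clique, $\gamma W(p,q)=\gamma^2\chi_{D-1}\ge D^{-2}(\gamma(D-2-k))^k$ for $0\le k\le D-2$. For fixed $\sigma>1$, take $k=\lfloor cD\rfloor$ with $c>0$ small. The bound then grows exponentially in $D$. □

**Proof of Theorem 1**

For the first inequality, give a best candidate weight $e^\epsilon$ and every other candidate weight $1$, and sample proportionally. This is randomized response, or equivalently the linear smoothing of [1] applied to the optimal recommender.

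For the second, let a *$j$-chain* consist of $j$ copies of $H$, with the node $q$ of each copy joined to the node $p$ of the next. Put $L=\lfloor n/(4h)\rfloor$ and build $G$ as follows.

- Give $r$ exactly $d$ neighbors, and join one of them to the first node $p$ of an $L$-chain. This uses at most $D+n/4\le n/2$ nodes.
- For each $1\le j\le L$, add $\lfloor n/(4hj^3)\rfloor$ separate $j$-chains. These use at most $\sum_jn/(4j^2)<n/2$ nodes.
- Leave all other nodes isolated.

All degrees are at most $D$. Node $x$ in copy $i$ of the attached chain has utility $(\gamma W_H(p,q))^{i-1}W_H(p,x)$, and nodes outside this chain have utility zero. Thus $u_{\max}\ge2^{L-1}\ge2^{n/(8h)}$. Moreover, nodes in the $j$-th copy from the end have utility at most $2^{1-j}u_{\max}$.

Deleting the edge that enters this copy detaches a $j$-chain. The resulting graph has at least $n/(4hj^3)$ separate $j$-chains. By Lemma 1 with $t=1$, the recommendation lies in the relabeled copy with probability at most $4hj^3e^\epsilon/n$. The group $\Pi$ is the same for every $j$, so the average accuracy is at most
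$$\sum_{j\ge1}2^{1-j}\cdot\frac{4hj^3e^\epsilon}{n}=\frac{208\,h\,e^\epsilon}{n}.\qquad\square$$

**Proof of Theorem 3**

Let $t=\min\{d,\lfloor(1-\eta/2)\tau\rfloor\}$, so that $e^{\epsilon t}\le n^{1-\eta/2}$. Each graph below has maximum degree at most $D$ and $u_{\max}\ge(1-o(1))t\kappa\ge T$. Unused nodes are isolated.

*Setting F.* Take $\lfloor n/D\rfloor-1$ disjoint $D$-cliques. Join $r$ to $t$ nodes of the first clique and to $d-t$ leaves. Only the first clique has positive utility. A node of it that is not adjacent to $r$ has utility $t\chi_{D-1}$, which is $(1-o(1))t\chi_D$ by Theorem 2. Apply Lemma 1 to the $t$ joining edges. The accuracy is at most $n^{1-\eta/2}/(\lfloor n/D\rfloor-1)\to0$.

*Setting R.* Give $r$ an independent set of $d$ neighbors, and join a further node $y$ to $t$ of them. Then $u_y=t$, and all other utilities are at most $\gamma t$. Apply Lemma 1 to the edges at $y$. The accuracy is at most $\gamma+n^{1-\eta/2}/(n-D)\to0$.

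*Setting N.* Use the same graph, but make the neighbors of $r$ a clique. Then $u_y=t\chi_d$, and no other candidate has positive utility. The accuracy is at most $n^{1-\eta/2}/(n-D)\to0$. □

## B. PROOF OF THE PATH WEIGHT BOUND

LEMMA 3. *Let $P$ be a symmetric stochastic matrix on $m$ states. Start its Markov chain at any state $z$, and let $f_k$ be the probability that $X_0,\dots,X_k$ are distinct. For $0<\sigma\le1$,*
$$\sum_k\sigma^kf_k\le\sum_{k\ge0}\sigma^k\prod_{i=1}^{k+1}\frac m{m+i}+4+2\ln m.$$

PROOF. Fix $\lambda\in(0,1)$ and let $M=I-\lambda P$, which is positive definite. Let $\omega=(\omega_0,\dots,\omega_k)$ range over sequences of distinct states with $\omega_0=z$. Write $P(\omega)=\prod_{i=1}^kP(\omega_{i-1},\omega_i)$, and let $\bar\omega$ be the set of states not in $\omega$.

*Step 1: an identity.* Expand a cofactor of $M$ over permutations and separate out the path from $z$ to $z'$. This gives the classical formula (see [17])
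$$M^{-1}(z,z')=\sum_{\omega\text{ ending at }z'}\lambda^kP(\omega)\frac{\det M_{\bar\omega\bar\omega}}{\det M}.$$
The ratio of determinants is $1/\det S_\omega$, where $S_\omega$ is the Schur complement
$$S_\omega=I-\lambda P_{\omega\omega}-B,\qquad B=\lambda^2P_{\omega\bar\omega}(M_{\bar\omega\bar\omega})^{-1}P_{\bar\omega\omega}\succeq0.$$
Summing over $z'$ gives
$$\sum_\omega\frac{\lambda^kP(\omega)}{\det S_\omega}=\frac1{1-\lambda}.\tag{1}$$

*Step 2: bounding the determinant.* Put $j=k+1$, $v=\mathbf 1_\omega/\sqrt j$ and $b(\omega)=\sum_{x,x'\in\omega}P(x,x')$. Apply Hadamard's inequality to $S_\omega$ in an orthonormal basis containing $v$, and use $1-x\le e^{-x}$ on the other diagonal entries:
$$\det S_\omega\le(v^\top S_\omega v)\exp\!\big(v^\top(\lambda P_{\omega\omega}+B)v-\operatorname{tr}(\lambda P_{\omega\omega}+B)\big)\le(v^\top S_\omega v)\,e^{b(\omega)/j}.$$
The second inequality uses $v^\top Bv\le\operatorname{tr}B$ and $\operatorname{tr}P_{\omega\omega}\ge0$.

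Next, $j\,v^\top S_\omega v$ is the minimum of $\psi^\top M\psi$ over vectors $\psi$ that equal $1$ on $\omega$. Put $\mu=(1-\lambda)m$ and $a=j/(j+\mu)$, and take $\psi=a\mathbf 1+(1-a)\mathbf 1_\omega$. Since $M\mathbf 1=(1-\lambda)\mathbf 1$,
$$j\,v^\top S_\omega v\le a^2\mu+2a(1-a)\frac{\mu j}m+(1-a)^2j\le\frac{j\mu}{j+\mu}\Big(1+\frac{2j}m\Big).$$
Define $g_k=(1+2j/m)^{-1}\sum_\omega P(\omega)e^{-b(\omega)/j}$, where the sum is over sequences with $k$ steps. This does not depend on $\lambda$. Substituting both bounds into (1) gives
$$\sum_k\lambda^kg_k\big(k+1+(1-\lambda)m\big)\le m.\tag{2}$$

*Step 3: integration.* Multiply (2) by $\lambda^me^{-m\lambda}$. The coefficient of $g_k$ becomes the derivative of $\lambda^{m+k+1}e^{-m\lambda}$. Integrating over $(0,\sigma)$ and dividing by $\sigma^{m+1}e^{-m\sigma}$ gives
$$\sum_k\sigma^kg_k\le m\int_0^1x^me^{m\sigma(1-x)}\,dx=\sum_{k\ge0}\sigma^k\prod_{i=1}^{k+1}\frac m{m+i}.$$
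The equality follows by expanding the exponential and evaluating beta integrals.

*Step 4: comparing $f_k$ with $g_k$.* Let $c_i=\sum_{i'\le i}P(\omega_i,\omega_{i'})$ be the probability of a repeat immediately after $\omega_0,\dots,\omega_i$. By symmetry, $b(\omega)\le2\sum_{i\le k}c_i$. Summing over sequences with $k$ steps, we have $\sum_\omega P(\omega)c_i\le f_i-f_{i+1}$, and so $\sum_\omega P(\omega)b(\omega)\le2$. Since $1\le e^{-x}+x$,
$$0\le f_k-g_k\le\frac{2(k+1)}mg_k+\frac2{k+1}.$$
Letting $\lambda\to1$ in (2) gives $\sum_k(k+1)g_k\le m$. Hence $\sum_{k<m}(f_k-g_k)\le4+2\ln m$. □

**Proof of Theorem 2**

The $(D+1)$-clique shows that $\Delta\ge\chi_D$.

For the upper bound, fix $G$ and $x\ne y$, and let $S$ be the set of neighbors of $y$. For distinct $z,z'\in S$, let $Q(z,z')$ be the total weight of the $z$–$z'$ paths in $G-y$ that have no interior node in $S$. Set $Q(z,z)=0$. The matrix $Q$ is symmetric.

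Run a non-backtracking random walk in $G-y$ from $z$, stopping when it next reaches $S$ or cannot move. It has at most $D-1$ choices at every step, including the first. The paths counted in row $z$ are mutually exclusive outcomes of this walk. One of length $\ell$ has probability at least $(D-1)^{-\ell}\ge\gamma^\ell/\sigma$. So the row sums of $Q$ are at most $\sigma$. Adding states and diagonal entries extends $Q/\sigma$ to a symmetric stochastic matrix $P$ on $D$ states.

The same argument, with up to $D$ choices at the first step, bounds the total weight of the paths from $x$ to a first node of $S$ by $D/(D-1)$. If $x\in S$, only the trivial path counts. Every $x$–$y$ path consists of such an initial piece, then pieces that connect distinct nodes of $S$, and then one edge to $y$. Therefore
$$\frac{W_G(x,y)}\gamma\le\frac D{D-1}\max_z\sum_k\sigma^kf_k.\tag{3}$$

Let $\Phi=\sum_k\sigma^ke^{-k^2/(2D)}\ge1$. Consider the coefficient of $\sigma^k$ in each of $\chi_D$, $\chi_{D-1}$ and the series of Lemma 3 with $m=D$. For $k\le D^{3/5}$, its logarithm is $-k^2/(2D)+O(D^{-1/5})$. The coefficients are nonincreasing, and beyond $k=D$ they vanish or at least halve at each step. So the terms with $k>D^{3/5}$ sum to $o(1)$, as they do in $\Phi$. All three series are therefore $(1+o(1))\Phi$, uniformly in $\sigma$.

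From $e^{-x}\ge1-x$ we get
$$\frac1{1-\sigma}\Big(1-\frac1{D(1-\sigma)^2}\Big)\le\Phi\le\frac1{1-\sigma}\qquad(\sigma<1).\tag{4}$$
If $1-\sigma\ge D^{-1/3}$, then (3), (4) and $f_k\le1$ give $\Delta\le(1+o(1))\Phi$. Otherwise $\Phi\ge(1-o(1))D^{1/3}$, since $\Phi$ increases with $\sigma$. In this case the error $4+2\ln D$ in Lemma 3 is $o(\Phi)$, and (3) gives the same bound.

Finally, comparison with an integral gives $\Phi=\sqrt{\pi D/2}+O(1)$ at $\sigma=1$. Together with (4) and monotonicity in $\sigma$, this proves the remaining assertions. □

## C. PROOFS FOR THE ALGORITHMS

We use one standard fact. If adding a protected edge raises every score by an amount in $[0,1]$, then sampling proportionally to $\exp(\epsilon\cdot\text{score})$ is $\epsilon$-private. Indeed, each weight and the normalizer both grow by factors in $[1,e^\epsilon]$.

Also, the paths that traverse an edge from $a$ to $b$ contribute at most
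$$\gamma^{-1}W_G(r,a)\,W_G(b,y)\tag{5}$$
to $u_y$. An edge at $r$ or at $y$ can be traversed in only one direction.

**Proof of Theorem 4**

Let $G$ have maximum degree at most $D$. The edge $\{r,y\}$ contributes nothing to $u_y$. By (5), any other edge at $r$ or $y$ contributes at most $\Delta$, and in particular $u_{\max}\le d\Delta$. Every remaining edge contributes at most $2\gamma\Delta^2$, which is at most $\Delta$ for large $D$ by Theorem 2.

It follows that adding an edge to an arbitrary graph raises $\hat u_y$ by an amount in $[0,\Delta]$. So the mechanism is $\epsilon$-private. On $\mathcal G(T)$ we have $\hat u=u$.

If $\tau>d$, then $d\Delta<T$ for large $n$, and $\mathcal G(T)$ is empty. Assume $\tau\le d$, so that $\tau\Delta\sim T^*$. For any fixed $\zeta>0$, the output has utility below $u_{\max}-(1+\zeta)\tau\Delta$ with probability at most $n\cdot n^{-1-\zeta}$. Letting $\zeta\to0$ proves the first assertion.

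Now let $\gamma\le1/D$. Then $\sum_yu_y\le d(D-1)/(1-\sigma)\le D^3$. Since $u_{\max}\ge1$, at most $D^3/\zeta$ nodes have utility above $\zeta u_{\max}$. Also $\epsilon u_{\max}/\Delta\ge(1+\eta/2)\ln n$ for large $n$. Treating nodes below and above $\zeta u_{\max}$ separately,
$$\Pr[u_{R(G)}\le(1-\zeta)u_{\max}]\le n^{1-(1-\zeta)(1+\eta/2)}+\frac{D^3}\zeta n^{-\zeta}.$$
This tends to zero for every sufficiently small fixed $\zeta$. □

CLAIM 1. *In settings R and N, let $\sigma\le1$ and $G\in\mathcal G(T)$. Deleting at most $k$ protected edges lowers the utility of any candidate $y$ by at most*
$$\big(\min\{d,k\}+2k\gamma\Delta\big)\,\kappa\,(1+\gamma u_{\max})+k\gamma u_{\max}.$$

PROOF. Let $A$ be the set of neighbors of $r$. For $x\ne r$, put $w_x=W_G(r,x)/\gamma=\mathbf 1[x\in A]+\gamma u_x$. Every such $x\notin A$ is a candidate, so $w_x\le\gamma u_{\max}$.

We first show that $w_x\le w:=\kappa(1+\gamma u_{\max})$ for all $x\ne r$. In setting R this is immediate. In setting N, split a path from $r$ to $x\in A$ at its last node outside $A$, which is either $r$ or a candidate. This gives
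$$w_x\le\sum_{a\in A}\big(1+\gamma(D-1)\cdot\gamma u_{\max}\big)W_{G[A]}(a,x)\le(1+\gamma u_{\max})\chi_d.$$

Now apply (5) to each deleted edge. An edge from $A$ to $y$ contributes at most $w$, and at most $\min\{d,k\}$ deleted edges are of this kind. Any other protected edge at $y$ contributes at most $\gamma u_{\max}$. Every remaining protected edge contributes at most $2w\gamma\Delta$. □

**Proof of Theorem 5**

Adding a protected edge raises $s_y(v)$ by $0$ or $1$ and leaves the candidate set unchanged. Thus each $q_j$ has sensitivity at most $1$, and the first stage is $\zeta\epsilon$-private [7]. The second stage is $(1-\zeta)\epsilon$-private, so the mechanism is $\epsilon$-private.

Let $G\in\mathcal G(T)$, let $y^*$ be a best candidate, and put $k=(1+4\zeta)\tau$. Let $U$ be the least utility of $y^*$ after deleting at most $k$ protected edges. We have $u_{\max}\ge T\ge\kappa\ge1$ and $\kappa\le\Delta$, and Assumption 1 gives $k\gamma\Delta\to0$. Claim 1 therefore yields
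$$U/u_{\max}\ge1-(1+4\zeta)T^*/T-o(1).\tag{6}$$

Suppose $U\ge\zeta$. Then $s(v_0)>k_0$, while $s(v_J)=0$ because $u_{\max}\le D\Delta$. So some index has $q_j\ge0$. The first stage returns an index with $q_j\ge-\zeta\tau$, except with probability at most $Jn^{-\zeta^2/2}$. This is $o(1)$, since $J=O(\ln D)$ for fixed $\zeta$. Such an index has two properties.

- We have $s(v_{j+1})\le k$. Hence $U<v_{j+1}$, that is, $v_j>U/(1+\zeta)$.
- We have $s(v_j)\ge(1+2\zeta)\tau$. A candidate of utility below $v_j$ has score zero, so the second stage returns one with probability at most $n^{1-(1-\zeta)(1+2\zeta)}=o(1)$.

The expected utility is thus at least $(1-o(1))U/(1+\zeta)-\zeta$. This bound also holds trivially when $U<\zeta$. By (6), the accuracy is at least $1-T^*/T-O(\zeta)-o(1)$, uniformly over $\mathcal G(T)$. Since $\zeta$ can be arbitrarily small, the theorem follows. □
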